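# Coverage of Distributed Conformal Prediction via Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) turns a pre-trained model into a set predictor with a prescribed probability of containing the true label. For calibration data spread over a graph, Wen, Xing and Simeone (2025) introduced a quantile-based protocol (Q-DCP) and a histogram-based protocol (H-DCP), and proved a coverage theorem for each. This paper gives simpler, self-contained proofs of both theorems, for the original protocols and constants. Each theorem reduces to one deterministic fact: at least $(1-\alpha)(n+K)$ of the $n$ scores held by the $K$ devices lie at or below the output threshold. For Q-DCP, the count is read from the stationarity equation of the smoothed loss. For H-DCP, it follows from one application of the Cauchy–Schwarz inequality. That argument also shows that the margin of H-DCP can be divided by $2\sqrt M$, where $M$ is the number of histogram bins.

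## 1 Introduction

### 1.1 Context and Motivation

CP calibrates a model by comparing the score of each candidate label with a threshold computed from held-out data (Vovk et al., 2005). When several devices hold these data, finding the threshold takes communication. Given a central server, one may pool the scores (Lu et al., 2023), combine local quantiles (Humbert et al., 2023), or average local histograms (Zhu et al., 2024).

Wen et al. (2025) removed the server. Q-DCP minimizes a smoothed pinball loss by the alternating direction method of multipliers (ADMM), and H-DCP runs average consensus on histograms. Both stop after finitely many rounds and add a safety margin. The main results of that paper, Theorems 4.4 and 5.2, state that these margins ensure coverage.

Later work treats group-conditional guarantees (Wen et al., 2026), conservative histograms collected at a hub (Dubey and Huo, 2026), and finite-round bounds on order statistics in robot teams (Cherenson and Panagou, 2026). It concerns other protocols. We know of no proofs of the two theorems besides the original ones.

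### 1.2 Main Contributions

The original proofs bound the distance from a protocol's state to an ideal quantile or histogram. Coverage needs only a lower bound on the number of scores below one threshold. Aiming directly at this number gives the following.

1. **One probabilistic step.** A single counting lemma serves both protocols, without conditioning on order statistics or breaking ties.
2. **Q-DCP.** The stationarity equation of the smoothed loss is itself a smoothed count. Using it removes the comparison with the unsmoothed optimization problem. The margin is defined through the ADMM rate of Shi et al. (2014), so we also prove that rate. This step condenses their argument and is not new.
3. **H-DCP.** Each cumulative sum of the histogram follows a scalar consensus iteration. This replaces a proof with fifteen displayed formulas by the counting lemma and one chain of inequalities. It also gives a smaller margin that does not depend on $M$.

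No cited result is used without proof.

### 1.3 Notations

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. Transposition is written $\top$, while $T\ge1$ is the number of rounds. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/K$ is the $K\times K$ averaging matrix. The two theorems keep their numbers from Wen et al. (2025).

## 2 Problem Description

There are $K\ge 2$ devices on a connected graph with $E$ edges. Device $k$ holds $n_k$ samples $(X_{i,k},Y_{i,k})$ from a distribution $\mathrm P_k$, and $n=\sum_k n_k$. The test point has law
$$
\sum_{k=1}^K w_k\mathrm P_k,\qquad w_k=\frac{n_k+1}{n+K}.
$$
All samples are independent. A fixed real-valued score function $s(x,y)$ gives the calibration scores $S_{i,k}=s(X_{i,k},Y_{i,k})$ and the test score $S_{\rm test}$. For $\alpha\in[0,1)$, a set predictor $\mathcal C$ built from the calibration data is required to satisfy
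$$
\Pr\big(Y_{\rm test}\in\mathcal C(X_{\rm test})\big)\ge 1-\alpha. \tag{1}
$$

We work with the local and global counts, and with their target value:
$$
N_k(a)=\#\{i\le n_k:S_{i,k}\le a\},\qquad N(a)=\sum_{k=1}^K N_k(a),\qquad r=(1-\alpha)(n+K).
$$
The quantile level used by both protocols is $\gamma=r/n$.

## 3 Background

### 3.1 Earlier Coverage Arguments

**Federated CP.** Lu et al. (2023) proved (1) for the threshold $s^*$, the $\lceil r\rceil$-th smallest calibration score. Their technique adds a score to each device and conditions on the order statistics of every device.

**Q-DCP.** Wen et al. (2025) identify $s^*$ with a minimizer of the pinball loss and compare that loss with its smoothed version. Strong convexity converts the difference of values into a distance between minimizers. The theorems of Shi et al. (2014) and Lu et al. (2023) finish the proof.

**H-DCP.** Here the conditioning argument is repeated with the consensus error inside the conditional probability. That error is bounded through the Euclidean norm of the whole histogram, and an equation is solved for the margin.

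### 3.2 A Counting Criterion

The following form of the guarantee of Lu et al. (2023) is the only probabilistic fact we need.

**Lemma 3.1.** *For any threshold $\tau$ computed from the calibration data,*
$$
\Pr\big(S_{\rm test}>\tau\ \text{ and }\ N(\tau)\ge r\big)\le\alpha .
$$

*Proof:* See Appendix A.1. ∎

The proof borrows the additional score per device from Lu et al. (2023). Its counting step is the classical one behind conformal $p$-values (Vovk et al., 2005), also seen in the "strange points" of Barber et al. (2021).

## 4 Quantile-based Distributed CP

### 4.1 Description of Q-DCP

In this section $r\le n$, so that $s^*$ exists. Fix $\kappa,\mu>0$ and $s_0\in\mathbb R$, and let $\tilde g(x)=\kappa^{-1}\log(1+e^{\kappa x})$. Device $k$ has the loss
$$
f_k(a)=\sum_{i=1}^{n_k}\big[\gamma\,\tilde g(S_{i,k}-a)+(1-\gamma)\,\tilde g(a-S_{i,k})\big]+\frac\mu2(a-s_0)^2 .
$$
The derivative $\varphi(x)=\tilde g'(x)=1/(1+e^{-\kappa x})$ satisfies $\varphi(-x)=1-\varphi(x)$ and $0<\varphi'\le\kappa/4$. Hence
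$$
f_k'(a)=\sum_{i=1}^{n_k}\varphi(a-S_{i,k})-\gamma n_k+\mu(a-s_0),\qquad \mu\le f_k''\le L, \tag{2}
$$
for any $L\ge\mu+\kappa\max_k n_k/4$. Let $\hat s$ be the minimizer of $\sum_k f_k$, and put $f(\mathbf s)=\sum_k f_k(s_k)$ for $\mathbf s\in\mathbb R^K$.

Let $A_1,A_2\in\{0,1\}^{E\times K}$ select the first and second endpoint of each edge, and stack $A=[A_1;A_2]$ and $B=[-I_E;-I_E]$. For $c>0$, define
$$
\mathcal L(\mathbf s,z,\lambda)=f(\mathbf s)+\langle\lambda,A\mathbf s+Bz\rangle+\frac c2\|A\mathbf s+Bz\|^2 .
$$
Starting from zero, Q-DCP performs $T$ rounds of
$$
\begin{aligned}
\mathbf s^{(t+1)}&=\arg\min_{\mathbf s}\mathcal L(\mathbf s,z^{(t)},\lambda^{(t)}),\\
z^{(t+1)}&=\arg\min_z\mathcal L(\mathbf s^{(t+1)},z,\lambda^{(t)}),\\
\lambda^{(t+1)}&=\lambda^{(t)}+c\,(A\mathbf s^{(t+1)}+Bz^{(t+1)}).
\end{aligned} \tag{3}
$$
It then forms the mean $\bar s^{(T)}$ of the entries of $\mathbf s^{(T)}$ and outputs
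$$
\mathcal C^{\rm Q}(x)=\big\{y:s(x,y)\le\bar s^{(T)}+\epsilon^{(T)}+\tilde\epsilon_0\big\}, \tag{4}
$$
with the two margins defined next.

### 4.2 Theoretical Guarantees

We make the same assumption as Wen et al. (2025). The parameters $s_0$ and $\epsilon_0$ may depend on the calibration data.

**Assumption 4.1.** $|s_0-s^*|\le\epsilon_0$.

The first margin lifts $\hat s$ above enough scores.

**Proposition 4.2.** *Under Assumption 4.1, $N(\hat s+\tilde\epsilon_0)\ge r$, where*
$$
\tilde\epsilon_0=\sqrt{\epsilon_0^2+\frac{2n\log2}{\mu\kappa}} .
$$

*Proof:* See Appendix A.2. ∎

This count takes the place of the original two-sided bias bound. Reading a count from a first-order condition is familiar for the unsmoothed pinball loss (Koenker and Bassett, 1978; Gibbs et al., 2025).

The second margin pays for stopping after $T$ rounds. Put $M_\pm=A_1^\top\pm A_2^\top$. Let $\sigma_+$ be the largest singular value of $M_+$, and $\sigma_-$ the smallest nonzero singular value of $M_-$. For any $b>1$, set
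$$
\delta=\min\left\{\frac{(b-1)\sigma_-^2}{b\,\sigma_+^2},\ \frac{\mu}{c\sigma_+^2/4+bL^2/(c\sigma_-^2)}\right\}. \tag{5}
$$
Write $\|(z,\beta)\|_G^2=c\|z\|^2+\|\beta\|^2/c$. Let $u^*=(z^*,\beta^*)$ be any optimal primal–dual pair, that is,
$$
z^*=\hat s\mathbf 1,\qquad \nabla f(\hat s\mathbf 1)+M_-\beta^*=0 . \tag{6}
$$
Such a $\beta^*$ exists because $\nabla f(\hat s\mathbf 1)\perp\mathbf 1$, and the range of $M_-$ is $\mathbf 1^\perp$ on a connected graph.

**Proposition 4.3** (Shi et al., 2014). *The iterates (3) satisfy*
$$
|\bar s^{(T)}-\hat s|\le\epsilon^{(T)}:=\frac{\|u^*\|_G}{\sqrt{K\mu(1+\delta)^{T-1}}}.
$$

*Proof:* See Appendix A.3. ∎

Since the iteration starts at $u^{(0)}=0$, both margins are exactly those of Wen et al. (2025).

**Theorem 4.4** (Coverage of Q-DCP). *Under Assumption 4.1, the predictor (4) satisfies (1).*

*Proof:* See Appendix A.4. ∎

## 5 Histogram-based Distributed CP

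### 5.1 Description of H-DCP

**Assumption 5.1.** The score function takes values in $[0,1]$.

H-DCP rounds each score up to the grid $\{1/M,\dots,M/M\}$. Device $k$ starts from the vector $x_k^{(0)}\in\mathbb R^M$ whose entry $x_{m,k}^{(0)}$ is $K/n$ times the number of its scores rounded to $m/M$. A rounded score is at most $m/M$ exactly when the score itself is, so
$$
\sum_{i\le m}x_{i,k}^{(0)}=\frac Kn\,N_k(m/M). \tag{7}
$$

Let $W$ be a symmetric consensus matrix on the graph, with $W\mathbf 1=\mathbf 1$ and spectral gap $\varrho=1-\|W-J\|>0$. For $\eta\in(0,1]$, the devices perform $T$ rounds of
$$
x_k^{(t+1)}=x_k^{(t)}+\eta\sum_jW_{kj}\big(x_j^{(t)}-x_k^{(t)}\big)=\sum_jU_{kj}x_j^{(t)},\qquad U=(1-\eta)I+\eta W. \tag{8}
$$
By the triangle inequality, $\theta:=\|U-J\|\le1-\eta\varrho$.

Given a margin $\epsilon$, device $k$ takes the least $m_k\in\{1,\dots,M\}$ such that
$$
\sum_{i\le m_k}x_{i,k}^{(T)}\ge\gamma+\epsilon . \tag{9}
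$$
It takes $m_k=M$ if $\gamma+\epsilon>1$ or if no index qualifies. Its output is
$$
\mathcal C_k^{\rm H}(x)=\{y:s(x,y)\le m_k/M\}. \tag{10}
$$

### 5.2 Theoretical Guarantee

**Theorem 5.2** (Coverage of H-DCP). *Under Assumption 5.1, the predictor (10) satisfies (1) at every device whenever*
$$
\epsilon\ge\epsilon_*:=\frac{K\theta^T}{n}\sqrt{\sum_{j=1}^K n_j^2}.
$$
*In particular, it does so for the margin of Wen et al. (2025),*
$$
\epsilon^{\text{H-DCP}}=\frac{K\sqrt{2KM}\,(1-\eta\varrho)^T}{n}\sqrt{\max_k n_k^2+\frac1K\sum_{j=1}^K n_j^2},
$$
*which is at least $2\sqrt M\,\epsilon_*$.*

*Proof:* See Appendix A.5. ∎

Wen et al. (2025) write the spectral gap as $1-|\lambda_2(W)|$. Their proof, like ours, needs $\lambda_2$ to be the second eigenvalue in order of modulus. Appendix B shows that the statement can fail if the eigenvalues are ordered by signed value.

## 6 Comparing the Proofs

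| Step | Wen et al. (2025) | This paper |
|---|---|---|
| Probability | Cited for Q-DCP; derived again by conditioning for H-DCP | One count, used for both |
| Smoothing in Q-DCP | Pinball characterization of $s^*$, uniform approximation, comparison of minimum values, strong convexity | The stationarity equation |
| ADMM rate | Cited | The argument of Shi et al., condensed and included |
| Consensus error | Norms of $M$-dimensional histograms, converted to partial sums | One inner product in $\mathbb R^K$ |
| Margin of H-DCP | Solved from a bound on conditional coverage | The bound on that inner product |

The factor $\sqrt M$ in the original margin comes from converting a Euclidean norm into a partial sum. Taking the partial sum first avoids it. At $M=1000$, the value used in the main experiments of Wen et al. (2025), the margin shrinks by a factor of more than $63$.

## 7 Conclusion

Both coverage theorems follow from counting the calibration scores below the output threshold. Once Lemma 3.1 is available, the analysis of message passing is deterministic. The same check can be applied to other protocols, including asynchronous ones.

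## Impact Statement

This paper contains only mathematical analysis of existing protocols. Its guarantees are marginal over the mixture distribution, and do not ensure coverage for each device's own population.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 3.1

Give each device $k$ one more independent score $S_{n_k+1,k}$ from its own distribution. Realize $S_{\rm test}$ as the additional score of a device chosen independently with probabilities $w_k$.

Call one of the $n+K$ scores *high* if at least $r$ of them are strictly smaller. The smallest high score, if there is one, has at least $r$ scores below it, and none of these is high. So at most $n+K-r=\alpha(n+K)$ scores are high. By symmetry, the $n_k+1$ scores of device $k$ are equally likely to be high. Therefore
$$
\Pr(S_{\rm test}\text{ is high})=\sum_k\frac{n_k+1}{n+K}\Pr(S_{n_k+1,k}\text{ is high})=\frac{\mathbb E[\text{number of high scores}]}{n+K}\le\alpha .
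$$
If $S_{\rm test}>\tau$ and $N(\tau)\ge r$, then $S_{\rm test}$ is high. ∎

### A.2 Proof of Proposition 4.2

Put $d=\tilde\epsilon_0>\epsilon_0$. If $\hat s+d\ge s_0+\epsilon_0$, then $\hat s+d\ge s^*$ and the claim holds. Otherwise $\hat s-s_0<-(d-\epsilon_0)$. We have $\varphi(\hat s-S)\le1$ for every score $S$, and $\varphi(\hat s-S)\le e^{-\kappa d}$ when $S>\hat s+d$. By (2), the equation $\sum_kf_k'(\hat s)=0$ gives
$$
r=\sum_{i,k}\varphi(\hat s-S_{i,k})+K\mu(\hat s-s_0)\le N(\hat s+d)+ne^{-\kappa d}-\mu(d-\epsilon_0).
$$
The last two terms have a nonpositive sum, because $xe^{-x}\le1/e<\log 2$ and so
$$
\mu(d-\epsilon_0)\ge\frac{\mu(d^2-\epsilon_0^2)}{2d}=\frac{n\log2}{\kappa d}\ge ne^{-\kappa d}. \qquad\blacksquare
$$

### A.3 Proof of Proposition 4.3

We follow Shi et al. (2014). Projecting $\beta^*$ onto the range of $M_-^\top$ preserves (6) and cannot increase $\epsilon^{(T)}$. So assume that $\beta^*$ lies in that range.

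Insert the $\lambda$-update into the first-order conditions of the other two updates in (3). Since $A^\top B=-M_+$, they become
$$
B^\top\lambda^{(t+1)}=0,\qquad \nabla f(\mathbf s^{(t+1)})+A^\top\lambda^{(t+1)}=cM_+(z^{(t)}-z^{(t+1)}).
$$
Thus $\lambda^{(t)}=(\beta^{(t)},-\beta^{(t)})$ for all $t$. Let $u=(z,\beta)$ be the error $(z^{(t)},\beta^{(t)})-u^*$, and let $u'=(z',\beta')$ be the error at time $t+1$. Put $e=\mathbf s^{(t+1)}-\hat s\mathbf 1$ and $g=\nabla f(\mathbf s^{(t+1)})-\nabla f(\hat s\mathbf 1)$. By (6), the sum and difference of the two halves of the $\lambda$-update, and the condition on $\nabla f$, read
$$
z'=\tfrac12M_+^\top e,\qquad \beta'-\beta=\tfrac c2M_-^\top e,\qquad g+M_-\beta'=cM_+(z-z'). \tag{11}
$$
By induction $\beta'$ lies in the range of $M_-^\top$, so $\sigma_-\|\beta'\|\le\|M_-\beta'\|$. By (2), $\mu\|e\|^2\le\langle e,g\rangle$ and $\|g\|\le L\|e\|$.

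We use the last identity in (11) twice. Its inner product with $e$ gives
$$
\mu\|e\|^2\le\langle e,g\rangle=2c\langle z',z-z'\rangle+\tfrac2c\langle\beta',\beta-\beta'\rangle=\|u\|_G^2-\|u'\|_G^2-\|u-u'\|_G^2. \tag{12}
$$
Taking norms gives $\sigma_-\|\beta'\|\le L\|e\|+c\sigma_+\|z-z'\|$. Together with $\|z'\|\le\sigma_+\|e\|/2$ and $(p+q)^2\le bp^2+\frac b{b-1}q^2$, this yields
$$
\|u'\|_G^2\le\Big(\frac{c\sigma_+^2}{4}+\frac{bL^2}{c\sigma_-^2}\Big)\|e\|^2+\frac{b\,\sigma_+^2}{(b-1)\sigma_-^2}\,c\|z-z'\|^2\le\frac{\mu\|e\|^2+\|u-u'\|_G^2}{\delta},
$$
where the last step is (5). With (12), we get $(1+\delta)\|u'\|_G^2\le\|u\|_G^2$. Iterate this $T-1$ times from the initial error $-u^*$, and apply (12) at $t=T-1$:
$$
K\mu\,|\bar s^{(T)}-\hat s|^2\le\mu\|\mathbf s^{(T)}-\hat s\mathbf 1\|^2\le(1+\delta)^{-(T-1)}\|u^*\|_G^2. \qquad\blacksquare
$$

### A.4 Proof of Theorem 4.4

By Proposition 4.3, the threshold $\tau$ in (4) is at least $\hat s+\tilde\epsilon_0$. Proposition 4.2 gives $N(\tau)\ge r$, so Lemma 3.1 gives $\Pr(S_{\rm test}>\tau)\le\alpha$. ∎

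### A.5 Proof of Theorem 5.2

Fix a device $k$ and put $\tau=m_k/M$. If $S_{\rm test}>\tau$, then $m_k<M$, so (9) holds. By Lemma 3.1, it suffices to deduce $N(\tau)\ge r$ from (9).

Let $v=(N_1(\tau),\dots,N_K(\tau))^\top$, so that $0\le v_j\le n_j$. As in the standard analysis of averaging (Xiao and Boyd, 2004), $UJ=JU=J^2=J$ implies $U^T=J+(U-J)^T$. By (7), (8), (9) and the Cauchy–Schwarz inequality,
$$
\frac rn+\epsilon\le\frac Kn\,[U^Tv]_k=\frac{N(\tau)}n+\frac Kn\,[(U-J)^Tv]_k\le\frac{N(\tau)}n+\frac Kn\,\theta^T\|v\|\le\frac{N(\tau)}n+\epsilon_* .
$$
Since $\epsilon\ge\epsilon_*$, we have $N(\tau)\ge r$.

Finally, $\theta\le1-\eta\varrho$ and $\max_kn_k^2\ge\frac1K\sum_jn_j^2$ give $\epsilon^{\text{H-DCP}}\ge2\sqrt M\,\epsilon_*$. ∎

## Appendix B. The Definition of the Spectral Gap

Split six devices into three pairs, and join two devices when they belong to different pairs. Let $W$ be the adjacency matrix divided by $4$. Its eigenvalues are $1,0,0,0,-\frac12,-\frac12$. Take $\eta=T=1$, $M=2$, $n_k=10$ and $\alpha=0.1$, so that $\gamma=0.99$. Ordering the eigenvalues by signed value would give $\lambda_2=0$, and hence a zero margin.

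Let the score be identically $1$ on the first pair and identically $0$ on the other four devices. After one round, a device in the first pair holds the histogram $(1,0)$ and selects the threshold $1/2$. Its coverage is $2/3<0.9$. The eigenvalues must therefore be ordered by modulus, as in Section 5.1.
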